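# Fair Rankings from Unfair Predictions: Tight Bounds for Secretary Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In the secretary ranking problem, $n$ candidates arrive in random order, and each must receive a final position on arrival, based only on comparisons with earlier candidates. Without side information, the optimal expected number of inversions is $\Theta(n^{3/2})$. We determine the optimum when the algorithm is also given a predicted ranking with an unknown number $\eta$ of inversions: it is $\Theta(\min\{\eta,\sqrt{n\eta}\})$. Thus, a prediction that is off by $d\ge1$ positions on average can be repaired online into a ranking that is off by $O(\sqrt d)$.

Our algorithm is deterministic, and its guarantees hold for every prefix of the ranking. If the prediction misses $X$ of the $k$ best candidates, the algorithm misses $O(\sqrt X)$ of them in expectation, and $O(X)$ under every arrival order. It is also fair to individuals: however biased the prediction, the $r$-th best candidate is placed within $O(\sqrt r)$ of position $r$ with probability $0.99$. The algorithm adapts the pegging idea of Balkanski, Ma and Maggiori from selection to ranking. As an extension, we obtain one online ranking whose prefixes attain the optimal $1-O(1/\sqrt k)$ ratio of the $k$-secretary problem for all $k$ at once.

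## 1 Introduction

Learned scores are often used to order people, for example to assign priorities, tiers or posts of different quality. Such scores can be biased, and a decision maker who adopts the predicted order passes the bias on to the candidates. Interviews can expose the bias, but when decisions are irrevocable, part of the evidence arrives too late to be used.

The literature on algorithms with predictions [18] has studied this tension for *selection* problems. There, the usual goal is to do almost as well as the prediction when it is accurate, and almost as well as a classical algorithm when it is not. A *ranking* involves a decision about every candidate, so the errors seen on early candidates might be used to correct the predictions about later ones. This suggests a more ambitious question.

> Can an online algorithm turn a biased ranking into a much more accurate one, without ever doing much worse than the ranking it was given?

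**The problem.** We study this question in the secretary ranking problem of Assadi, Balkanski and Paes Leme [4]. Candidates arrive in a uniformly random order. Each one is compared with those seen before and is then irrevocably assigned one of $n$ positions. The cost is the number of inverted pairs, and its optimal expectation is $\Theta(n^{3/2})$ [4].

We add a predicted ranking, known in advance, that has an unknown number $\eta$ of inversions. Following it costs $\eta$, and ignoring it costs $\Theta(n^{3/2})$. We know of no earlier work on this version of the problem. The best previous guarantee is therefore $O(\min\{\eta,n^{3/2}\})$, obtained by being told which of these two options to take.

**Outline of results.** We settle the problem up to constant factors at every level of error: the optimal expected cost is $\Theta(\min\{\eta,\sqrt{n\eta}\})$. This improves on both options throughout the range $n\ll\eta\ll n^2$, and by a factor of $n^{1/4}$ at $\eta=n^{3/2}$.

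The upper bound follows from a finer statement. Let $X_k$ be the number of true top-$k$ candidates missing from the predicted top $k$. Our algorithm, Rank-Pegging, has three guarantees (Theorem 7).

- Under every arrival order, its first $k$ positions miss at most $17X_k$ of the true top $k$.
- Under a random order, they miss $O(\sqrt{X_k})$ in expectation.
- The displacement of each candidate satisfies a tail bound that does not depend on how far off that candidate's own prediction is.

The resulting total costs, $O(\sum_kX_k)$ in the worst order and $O(\sum_k\sqrt{X_k})$ in random order, are optimal for every error profile $(X_k)_k$ (Theorem 8). Since $X_k\le k$, the bounds for prefixes and for individuals strengthen [4] even when no prediction is available. In Section 4 we use them to solve the $k$-secretary problem for all $k$ with a single ranking.

The algorithm rests on the pegging idea of Balkanski, Ma and Maggiori [7]. Their algorithms reserve each remaining unit of capacity for a future candidate, and they use the error *observed so far* as the allowance for departing from the prediction. The observed error never exceeds the true error, so spending it is safe on every sample path. We apply this principle to all $n-1$ top-$k$ selection problems inside a ranking. The main difficulty is that these problems interact: a candidate who must be moved far needs permission from every boundary on the way. We show that a candidate can safely cross every boundary except those near its destination. In a random order, those remaining boundaries shorten its move by only a constant number of previously seen candidates in expectation.

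### 1.1 Related work

**Secretary ranking.** The algorithm of [4] rescales the relative rank of each arrival and takes a nearby free position. Its lower bound is an anti-concentration argument, and ours applies an argument of that kind to blocks of varying length. Kleinberg [17] showed that the optimal ratio for selecting $k$ candidates is $1-\Theta(1/\sqrt k)$. Assigning candidates to positions of different weights admits constant competitive ratios [5, 16]. Sorting with predictions [6] is a different problem, in which the output is exact and the cost is the number of comparisons.

**Secretaries with predictions.** Antoniadis et al. [3] and Fujii and Yoshida [12] introduced predicted values into the secretary problem. The algorithm of [12] follows the prediction until it sees a large error and then switches to a classical rule. Later work addresses fairness to the best candidate [7], the best attainable robustness [15, 23], and matroid, knapsack and matching constraints [8]. These papers measure the value or identity of the selected candidates and do not bound ranking errors.

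**Estimation and assignment.** Our rank estimate corrects a predicted quantile using the errors found in a sample. This is in the spirit of difference estimators in survey sampling [20] and of prediction-powered inference [2]. Turning estimates into distinct positions is an online matching problem on the line. Worst-case guarantees for that problem lose a factor of $\Theta(\sqrt{\log n})$ [19, 22] and control only the total cost. We instead match the current arrival, together with stand-ins for the future arrivals, to the free positions. Related uses of stand-ins appear in [9, 21], and sorted assignment rules go back to [10]. Ali [1] limits departures from a predicted metric matching with a budget tied to the predicted cost.

## 2 Preliminaries

**Secretary ranking with predictions.** We name the $n\ge2$ candidates by their predicted ranks, so candidate $i\in[n]$ is predicted to be the $i$-th best. Its true rank is $\pi(i)$, where $\pi$ is an unknown permutation and rank $1$ is best. The candidates arrive in an order $i_1,\dots,i_n$, which is uniformly random unless stated otherwise. At step $s$ the algorithm learns the name $i_s$ and how this candidate compares with the earlier ones. It must then assign a free position $\sigma(i_s)\in[n]$. We write $S_s=\{i_1,\dots,i_s\}$ and call the names outside $S_s$ *future* names.

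For $1\le k<n$, *cut* $k$ is the boundary between $k$ and $k+1$. It *separates* two integers if exactly one of them is at most $k$. The errors of the prediction and of the algorithm at cut $k$ are
$$X_k=|\{i: i\le k<\pi(i)\}|,\qquad Y_k=|\{i:\sigma(i)\le k<\pi(i)\}|.$$
A permutation sends equally many elements across a cut in each direction. Hence cut $k$ separates $i$ and $\pi(i)$ for exactly $2X_k$ candidates, and it separates $\sigma(i)$ and $\pi(i)$ for exactly $2Y_k$ candidates. With $X_0=X_n=0$, we have $|X_k-X_{k-1}|\le1$ and $X_k\le\min\{k,n-k\}$.

**Objectives.** We seek an algorithm that satisfies the following for an absolute constant $C$, for all $\pi$, all cuts $k$, all candidates $i$ and all integers $D\ge1$:
$$
\begin{aligned}
Y_k&\le C X_k\quad\text{for every arrival order}, &&\textit{(smoothness)}\\
\mathbf E[Y_k]&\le C\sqrt{X_k}, &&\textit{(correction)}\\
P\big[|\sigma(i)-\pi(i)|\ge D\big]&\le \frac CD\max_{l:\,|l-\pi(i)|\le D}\sqrt{X_l}. &&\textit{(fairness)}
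\end{aligned}
$$

**Comparison to other objectives.** Let $\mathrm{cost}$ be the number of pairs ordered differently by $\sigma$ and $\pi$, and let $\eta$ be the number of inversions of $\pi$. Diaconis and Graham [11] proved that $\eta\le\sum_i|\pi(i)-i|\le2\eta$ for every permutation. Since $\sum_i|\pi(i)-i|=2\sum_kX_k$, and likewise for $\sigma$, we have
$$\sum_kX_k\le\eta\le2\sum_kX_k,\qquad \sum_kY_k\le\mathrm{cost}\le2\sum_kY_k.\tag{1}$$

Smoothness therefore gives cost $O(\eta)$ in every order, and cost $0$ for a perfect prediction. Correction gives expected cost $O(\sqrt{n\eta})$ by Cauchy–Schwarz. This is always $O(n^{3/2})$, so correction implies optimal robustness.

For a candidate of true rank $r$, the fairness bound is at most $C\sqrt{X_r+D}/D$. With probability $0.99$, that candidate is placed within $O(1+\sqrt{X_r})=O(\sqrt r)$ of position $r$, even if it was predicted to be last.

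## 3 Algorithm and Analysis

We describe Rank-Pegging, prove the three guarantees in turn, and then state matching lower bounds.

**Description of Rank-Pegging.** For a set $S$ of candidates, let $a_S(i)$ be the true rank of $i\in S$ within $S$, and let $h_S(k)=|S\cap[k]|$. The *corrected ranking* $\pi_S:S\to S$ redistributes the names in $S$ according to the true order: $\pi_S(i)$ is the $a_S(i)$-th smallest element of $S$. Thus $\pi_S(i)\le k$ if and only if $a_S(i)\le h_S(k)$. The *observed error* at cut $k$ is
$$x_k(S)=|\{i\in S:i\le k<\pi_S(i)\}|=|\{i\in S:\pi_S(i)\le k<i\}|.$$
Both can be computed from comparisons within $S$. Note that $\pi_{[n]}=\pi$ and $x_k([n])=X_k$.

When $i$ arrives, the algorithm gives it a *label* $c$, which is its estimate of $\pi(i)$. It pegs $c$ and the future names to the free positions in increasing order, and $i$ takes the position pegged to $c$.

The natural label is $\pi_S(i)$, where $S$ is the set of arrived candidates, but it is not safe. Suppose that candidate $n$ is truly the best and the others are ordered correctly, so that $\eta=n-1$. In the arrival order $n,1,2,\dots,n-1$, every candidate would receive label $n$ and take the last free position. All $\binom n2$ pairs would be inverted, because a single error is used repeatedly to justify moving other candidates.

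We therefore count, in $Z_k$, the labels moved across cut $k$, and compare this count with the observed error. An exhausted allowance should not block a candidate whose destination lies far beyond the cut. To express this, define the *depth* of $i$ at cut $k$ by
$$\delta_k(i)=\begin{cases}a_S(i)-h_S(k)&\text{if }a_S(i)>h_S(k),\\ h_S(k)-a_S(i)+1&\text{otherwise.}\end{cases}$$
A candidate whose depth is at least twice the observed error may always cross.

> **Algorithm 1: Rank-Pegging**
>
> **Initialization:** $S\gets\emptyset$, all positions are free, and $Z_k\gets0$ for all $k$.
>
> **When candidate $i$ arrives:**
> 1. Add $i$ to $S$.
> 2. Call cut $k$ *closed* if it separates $i$ and $\pi_S(i)$, and both $Z_k\ge8x_k(S)$ and $\delta_k(i)<2x_k(S)$ hold.
> 3. Walk from $i$ toward $\pi_S(i)$ in unit steps. Stop at $\pi_S(i)$, or just before crossing a closed cut. Let $c$ be the stopping point.
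> 4. Increase $Z_k$ by one for each cut $k$ that separates $i$ and $c$.
> 5. Peg the elements of $([n]\setminus S)\cup\{c\}$ to the free positions in increasing order. Give $i$ the position pegged to $c$.

Let $c_s$ be the label at step $s$. We have $c_s\in S_s$, so line 5 is well defined. Indeed, by induction all earlier labels lie in $S_s$. Cuts between the same two consecutive elements of $S_s$ then have equal counters, observed errors and depths, so either all of them are closed or none is. With prefix sums, each arrival takes $O(n)$ time.

**Analysis of the Rank-Pegging algorithm.** We begin with two properties of the corrected ranking.

**Lemma 1.** *Fix a cut $k$ and sets $S\subseteq S'\subseteq[n]$.*

*(a) Suppose that $y$ members of $S\cap[k]$ are each truly worse than each of $y$ members of $S\setminus[k]$. Then $x_k(S)\ge y$. Moreover, $x_k(S)\le X_k$.*

*(b) Let $d=\sum_{j\in S}\big(\mathbb I\{\pi_{S'}(j)\le k\}-\mathbb I\{j\le k\}\big)$. Cut $k$ separates $\pi_S(j)$ and $\pi_{S'}(j)$ for exactly $|d|$ members $j$ of $S$.*

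*Proof.* (a) If all members of the first group have $\pi_S(j)>k$, then $x_k(S)\ge y$. Otherwise all members of the second group have $\pi_S(j)\le k$, and again $x_k(S)\ge y$. The two sets in the definition of $x_k(S)$ are groups of this kind inside $[n]$, so $X_k=x_k([n])\ge x_k(S)$.

(b) The sets $\{j\in S:\pi_S(j)\le k\}$ and $\{j\in S:\pi_{S'}(j)\le k\}$ are initial segments of $S$ in the true order. Their sizes are $h_S(k)$ and $h_S(k)+d$. ∎

We next account for the pegging step. For a fixed cut $k$, we use the following notation.

- Let $\xi_j=\mathbb I\{\pi(j)\le k\}-\mathbb I\{j\le k\}$ and $d_s=\sum_{j\in S_s}\xi_j$. Exactly $X_k$ of the $\xi_j$ equal $1$, and exactly $X_k$ equal $-1$.
- Let $W_s$ be the number of steps $u\le s$ at which $k$ separates $c_u$ and $\pi(i_u)$.
- The names *between $j$ and the cut* are those in $(j,k]$ if $j\le k$, and those in $(k,j)$ otherwise. Let $G_s$ be the set of $j\in S_s$ with fewer than $|d_s|$ future names between $j$ and the cut. Let $B=|\{s:c_s\in G_s\}|$.
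- Let $q_s$ be the number of future names in $[k]$ minus the number of free positions in $[k]$, after step $s$. Thus $q_0=0$.

**Lemma 2.** *In every arrival order, with $Z_k$ denoting the final value of the counter,*
$$\text{(a) } Y_k\le X_k+Z_k,\qquad \text{(b) } Y_k\le W_n+B,\qquad \text{(c) } |q_s-d_s|\le W_s+\max_{u\le s}|d_u|.$$

*Proof.* In line 5 of step $s$, the number of pegged elements in $[k]$ minus the number of free positions in $[k]$ is
$$q'_s=q_{s-1}+\mathbb I\{c_s\le k\}-\mathbb I\{i_s\le k\}.$$
The pegging preserves order. If $q'_s\ge0$, the elements pegged across the cut are exactly the $q'_s$ largest ones in $[k]$. If $q'_s<0$, they are the $|q'_s|$ smallest ones above $k$.

Call step $s$ a *spill* if $k$ separates $c_s$ and $\sigma(i_s)$. At a spill, $q_s=q'_s-\operatorname{sign}(q'_s)$, and
$$\text{fewer than }|q'_s|\text{ future names lie between }c_s\text{ and the cut.}\tag{2}$$
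At any other step, $q_s=q'_s$. Let $R$ be the number of spills.

Each label moved across the cut changes $q$ by one, and each spill reduces $|q|$ by one. Hence $R\le Z_k$. Following each candidate along the sequence $\pi(i_s),\,i_s,\,c_s,\,\sigma(i_s)$ gives $2Y_k\le2X_k+Z_k+R$, which proves (a).

Now put $y_s=q_s-d_s$ and
$$y'_s=q'_s-d_s=y_{s-1}+\mathbb I\{c_s\le k\}-\mathbb I\{\pi(i_s)\le k\}.\tag{3}$$
Thus $|y'_s-y_{s-1}|=W_s-W_{s-1}$, and $y_s=y'_s$ unless step $s$ is a spill. There are two kinds of spill.

- If $y'_sq'_s>0$, then $|y_s|=|y'_s|-1$.
- If $y'_sq'_s\le0$, then $|y_s|=|y'_s|+1$ and $|d_s|=|q'_s|+|y'_s|$. Since $|q'_s|\ge1$, we get $|y_s|\le|d_s|$. Since $|q'_s|\le|d_s|$, (2) gives $c_s\in G_s$.

Part (c) follows by induction on $s$. There are at most $B$ spills of the second kind. Since $|y|$ starts at zero and stays nonnegative, there are at most $W_n+B$ of the first kind. Therefore $2Y_k\le W_n+R\le2W_n+2B$, which proves (b). ∎

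**Lemma 3 (smoothness).** *In every arrival order, $Y_k\le17X_k$ for all $k$.*

*Proof.* By Lemma 2(a), it suffices to show that $Z_k\le16X_k$. At most $8X_k$ labels cross cut $k$ at a step where $Z_k<8x_k(S)$, because $x_k(S)\le X_k$ and each crossing increases $Z_k$.

Every other crossing has $\delta_k(i)\ge2x_k(S)$. Consider those with $i\le k<\pi_S(i)$. Here $x_k(S)\ge1$. Also, at least $a_S(i)-h_S(k)=\delta_k(i)$ members of $S\setminus[k]$ are better than $i$. Group these crossings by the power of two $y$ for which $y\le x_k(S)<2y$.

Suppose that group $y$ contains $2y$ crossings, and let $S$ be the arrived set at the last of them. Each of these $2y$ candidates is worse than at least $2y$ members of $S\setminus[k]$, and hence worse than the best $2y$ members of that set. Lemma 1(a) then gives $x_k(S)\ge2y$, a contradiction.

Summing over the powers of two $y\le X_k$ gives at most $4X_k$ crossings. The opposite direction is symmetric, so $Z_k\le8X_k+4X_k+4X_k$. ∎

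The next lemma shows that closed cuts do little harm in a random order. Let
$$\Delta_s=|h_{S_s}(c_s)-a_{S_s}(i_s)|$$
be the distance, counted in elements of $S_s$, by which the label falls short of $\pi_{S_s}(i_s)$.

**Lemma 4.** *For all $s$ and all integers $\ell\ge0$, we have $P[\Delta_s=\ell\mid S_s,i_s]\le e^{-\ell/2}$.*

*Proof.* Condition on $S_s=S$ and $i_s=i$, and let $\ell\ge1$. If $\Delta_s=\ell$, the walk stops at a closed cut of depth $\ell$. All cuts of that depth on the walk lie between the same two consecutive elements of $S$. Fix one of them, $k$, and put $x=x_k(S)$. For $k$ to be closed we need $x>\ell/2$ and $Z_k\ge8x$. It is therefore enough to prove that $P[Z_k\ge8x]\le e^{-x}$, where $Z_k$ is the counter before step $s$.

Call $j\in S$ *marked* if $k$ separates $j$ and $\pi_S(j)$. There are $2x$ marked candidates. For $u<s$, call $j\in S_u$ *shifted in $S_u$* if it is unmarked and $k$ separates $j$ and $\pi_{S_u}(j)$. For such a $j$, cut $k$ separates $\pi_{S_u}(j)$ and $\pi_S(j)$. Apply Lemma 1(b) to $S_u\subseteq S$. Only marked candidates contribute to the sum $d$, so $S_u$ contains at least as many marked candidates as shifted ones.

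Reveal the arrivals backward, as $i_{s-1},i_{s-2},\dots,i_1$. Given what has been revealed, $i_u$ is uniform in $S_u$. Call step $u$ a *trial* if $i_u$ is marked or is shifted in $S_u$, and a *success* if $i_u$ is marked. Each trial succeeds with conditional probability at least $1/2$, and there are at most $2x$ successes in total.

Since $c_u$ lies between $i_u$ and $\pi_{S_u}(i_u)$, only trials can increase $Z_k$. So $Z_k\ge8x$ requires that $8x$ trials take place and include at most $2x$ successes. By stochastic domination and Hoeffding's inequality, this has probability at most
$$P[\mathrm{Bin}(8x,1/2)\le2x]\le e^{-2(2x)^2/(8x)}=e^{-x}.\qquad∎$$

**Lemma 5 (correction).** *For all $k$, we have $\mathbf E[Y_k]\le124\sqrt{X_k}$.*

*Proof.* Write $X=X_k$. We bound the two terms in Lemma 2(b).

*Bounding $W_n$.* Given $S_s$, the candidate $i_s$ is uniform in $S_s$. By Lemma 1(b), cut $k$ separates $\pi_{S_s}(i_s)$ and $\pi(i_s)$ with probability $|d_s|/s$.

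If $k$ separates $c_s$ and $\pi_{S_s}(i_s)$, then $\Delta_s\ge\delta_k(i_s)$. At most two members of $S_s$ have any given depth. By Lemma 4, this event has probability at most $\frac2s\sum_{\ell\ge1}\ell e^{-\ell/2}\le 8/s$. It also requires $x_k(S_s)>0$, and hence $b_s:=\sum_{j\in S_s}|\xi_j|>0$. Therefore
$$P[k\text{ separates }c_s\text{ and }\pi(i_s)\mid S_s]\le\frac{|d_s|+8\,\mathbb I\{b_s>0\}}{s}.\tag{4}$$

Put $m=n-s+1$. Since $S_s$ is a uniform $s$-subset of $[n]$,
$$\mathbf E[d_s^2]=\frac{2Xs(n-s)}{n(n-1)}\le\frac{2Xsm}{n^2},\qquad P[b_s>0]\le\min\Big\{1,\frac{2Xs}n\Big\}\le\sqrt{\frac{2Xs}n}.\tag{5}$$
Summing (4) over $s$ gives
$$\mathbf E[W_n]\le\sum_{s=1}^n9\sqrt{\frac{2X}{ns}}\le18\sqrt{2X}\le26\sqrt X.$$

*Bounding $B$.* By Lemma 4, each $j\in S_s$ satisfies
$$P[c_s=j\mid S_s]\le\frac1s\Big(1+2\sum_{\ell\ge1}e^{-\ell/2}\Big)\le\frac5s.$$
The set $G_s$ is determined by $S_s$, so $P[c_s\in G_s]\le5\,\mathbf E|G_s|/s$.

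List the names in the order $k,k-1,\dots,1,n,\dots,k+1$. The $m-1$ future names divide the arrived names into $m$ possibly empty runs, of lengths $\gamma_1,\dots,\gamma_m$. This vector is uniform over all nonnegative integer vectors with sum $s$. Its entries are thus exchangeable, and
$$\mathbf E[\gamma_1^2]=\frac sm+\frac{2s(s-1)}{m(m+1)}\le\frac{3sn}{m^2}.$$
By exchangeability, the averages $(\gamma_1+\dots+\gamma_\ell)/\ell$ form a martingale as $\ell$ decreases from $m$ to $1$. Doob's $L^2$ inequality shows that their maximum $\Gamma$ satisfies $\mathbf E[\Gamma^2]\le12sn/m^2$.

Since $\sum_{j\in[n]}\xi_j=0$, we have $|d_s|\le n-s<m$. The set $G_s\cap[k]$ lies in the first $|d_s|$ runs, so its size is at most $|d_s|\Gamma$. The same argument with the list reversed applies to $G_s\setminus[k]$. By Cauchy–Schwarz and (5),
$$P[c_s\in G_s]\le\frac5s\cdot2\cdot\frac{\sqrt{2Xsm}}n\cdot\frac{\sqrt{12sn}}m=20\sqrt{\frac{6X}{nm}}.$$
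Summing over $m=1,\dots,n$ gives $\mathbf E[B]\le40\sqrt{6X}\le98\sqrt X$. ∎

**Lemma 6 (fairness).** *Let $i$ have true rank $r\le k<n$, and put $\bar X=\max_{r\le l\le k}X_l$. Then*
$$P[\sigma(i)>k]\le\frac{440\sqrt{\bar X}}{k-r+1}.$$

*Proof.* If $\bar X=0$, the probability is zero by Lemma 3. So assume $\bar X\ge1$. We may also assume $D:=k-r+1\ge6$, since otherwise the bound exceeds one. Put $L=\lfloor(D-2)/2\rfloor\ge D/4$ and $k'=r+L$. Choose a set $J$ of $L$ names in $(k',k]\setminus\{i\}$.

Generate the arrival order by drawing a uniform order $\omega$ of the other $n-1$ candidates and inserting $i$ at an independent uniform step $s$. Before step $s$, the algorithm behaves as it does when $i$ comes last.

*Three quantities that depend only on $\omega$.* Let $W^*$ be the value of $W_{n-1}$ at cut $k$ when $i$ comes last. In that run, $S_u$ is a uniform $u$-subset of $[n]\setminus\{i\}$ in uniform order, so (4) still applies. Put $p=u/(n-1)$. The numbers $\xi_j$ with $j\ne i$ sum to $0$ or $\pm1$, so $(\sum_{j\ne i}\xi_j)^2\le\sum_{j\ne i}\xi_j^2$. Hence the cross terms in $\mathbf E[d_u^2]$ have a nonpositive sum, and $\mathbf E[d_u^2]\le2X_kp$. Also $P[b_u>0]\le\sqrt{2X_kp}$. Summing (4) as before gives $\mathbf E[W^*]\le26\sqrt{\bar X}$.

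Let $H$ be the maximum of $|\sum_j\xi_j|$ over the prefixes of $\omega$ at cut $k$, and let $H'$ be the same quantity at cut $k'$. At a cut with error $X\ge1$, the nonzero $\xi_j$, taken in the full arrival order, form a uniform $\pm1$ bridge of length $2X$. By the reflection principle, its expected maximum absolute value is at most
$$2\sum_{\ell\ge1}\binom{2X}{X+\ell}\Big/\binom{2X}X=4^X\Big/\binom{2X}X-1\le2\sqrt X-1.$$
Deleting $i$ changes this maximum by at most one. At a cut with no error, the maximum is zero. Thus $\mathbf E[H],\mathbf E[H']\le2\sqrt{\bar X}$.

*Two ways to be placed beyond $k$.* Let $A$ be the number of members of $S_s$ with true rank in $(r,k']$, and let $A'=|J\setminus S_s|$. We claim that
$$\sigma(i)>k\quad\Longrightarrow\quad A\le H'+\Delta_s\ \text{ or }\ A'\le W^*+2H.\tag{6}$$

Suppose first that $c_s>k'$. Then $h_{S_s}(k')+1\le h_{S_s}(c_s)\le a_{S_s}(i)+\Delta_s$. The number of members of $S_s$ with true rank at most $k'$ is $a_{S_s}(i)+A$, and it exceeds $h_{S_s}(k')$ by at most $H'+1$. These two facts give $A\le H'+\Delta_s$.

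Suppose instead that $c_s\le k'$. Then step $s$ is a spill at cut $k$, and (2) gives $A'<q'_s$. Both $c_s$ and $\pi(i)$ are at most $k$, so (3) gives $q'_s=y_{s-1}+d_s$. By Lemma 2(c), this is at most $(W^*+H)+(H+1)$. This proves (6).

*Averaging over $s$.* Given $s$, the variables $A$ and $A'$ are hypergeometric, with means $L(s-1)/(n-1)$ and $L(n-s)/(n-1)$. A hypergeometric variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ [13, 14]. Lemma 4 gives $P[\Delta_s\ge\mu/4\mid s]\le3e^{-\mu/8}$. The two events in (6) therefore have conditional probabilities at most
$$f_1(\mu)=\min\{1,\ 4e^{-\mu/8}+P[H'\ge\mu/4]\},$$
$$f_2(\mu)=\min\{1,\ e^{-\mu/8}+P[W^*+2H\ge\mu/2]\},$$
evaluated at the respective means. Every nonincreasing $f:[0,\infty)\to[0,1]$ satisfies
$$\frac1n\sum_{j=0}^{n-1}f\Big(\frac{Lj}{n-1}\Big)\le\frac1L\Big(1+\int_0^\infty f\Big).$$
Here $\int f_1\le32+8\sqrt{\bar X}$ and $\int f_2\le8+60\sqrt{\bar X}$. Hence $P[\sigma(i)>k]\le110\sqrt{\bar X}/L\le440\sqrt{\bar X}/D$. ∎

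**Theorem 7.** *Rank-Pegging satisfies smoothness, correction and fairness, with constants $17$, $124$ and $880$ respectively. In particular, its cost is at most $34\eta$ in every arrival order, and in a random order*
$$\mathbf E[\mathrm{cost}]\le248\sum_k\sqrt{X_k}\le248\min\{\eta,\sqrt{n\eta}\}.$$

*Proof.* Smoothness and correction are Lemmas 3 and 5. Lemma 6 with $k=\pi(i)+D-1$ bounds the upper tail in the fairness objective; that tail is empty if $k\ge n$. The algorithm is invariant under reversing the names, true ranks and positions, so the same bound holds for the lower tail. The cost bounds follow from (1), the integrality of $X_k$, and Cauchy–Schwarz. ∎

**Optimality of Rank-Pegging.** A *profile* is a sequence of nonnegative integers $z_0,\dots,z_n$ with $z_0=z_n=0$ and $|z_k-z_{k-1}|\le1$. The errors $(X_k)_k$ of any instance form a profile. The next theorem, proved in Appendix A, shows that neither cost bound can be improved for any profile.

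**Theorem 8.** *Fix a profile $z$ and a randomized online algorithm, which may know $z$.*

*(a) Some instance with $X_k\le z_k$ for all $k$ forces expected cost at least $\frac1{91}\sum_k\sqrt{z_k}$ in a random order.*

*(b) Some such instance, together with some fixed arrival order, forces expected cost at least $\frac1{32}\sum_kz_k$.*

**Corollary 9.** *For $2\le\eta\le n^2$, the optimal expected cost in random order, in the worst case over predictions with at most $\eta$ inversions, is $\Theta(\min\{\eta,\sqrt{n\eta}\})$. Rank-Pegging attains this bound for all $\eta$ at once.*

*Proof.* The upper bound is Theorem 7. For the lower bound, by (1) it suffices to apply Theorem 8(a) to a profile with $\sum_kz_k\le\eta/2$.

If $\eta\le2n$, take $z_k=1$ for $1\le k\le\min\{\lfloor\eta/2\rfloor,n-1\}$, and $z_k=0$ otherwise. Then $\sum_k\sqrt{z_k}=\Omega(\eta)$.

If $\eta>2n$, put $g=\lfloor\eta/(2n)\rfloor\le n/2$ and take $z_k=\min\{k,n-k,g\}$. Then $\sum_kz_k=g(n-g)\le\eta/2$, and $\sum_k\sqrt{z_k}\ge\sqrt g\,(n-g)=\Omega(\sqrt{n\eta})$. ∎

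## 4 Extension: the $k$-secretary problem for all $k$ at once

Suppose that the candidate of true rank $r$ has value $v_r$, where $v_1\ge\dots\ge v_n\ge0$. Let $V_k=v_1+\dots+v_k$. The candidates placed in the first $k$ positions form an online solution to the $k$-secretary problem, whose offline optimum is $V_k$. Running Kleinberg's algorithm [17] separately for each $k$ need not produce nested sets, so it does not give a ranking. The next theorem shows that nesting costs only a constant factor in the loss.

**Theorem 10.** *For every $k$, with $\bar X_k=\max_{l\le k}X_l\le k$, Rank-Pegging satisfies*
$$\mathbf E\Big[\sum_{i:\,\sigma(i)\le k}v_{\pi(i)}\Big]\ge\Big(1-O\Big(\frac{\sqrt{\bar X_k}}k\Big)\Big)V_k.$$
*Without any prediction, there is a single comparison-based ranking algorithm whose first $k$ positions are $(1-O(1/\sqrt k))$-competitive for every $k$.*

*Proof.* The case $k=n$ is trivial. For $k<n$, let $p_r$ be the probability that the candidate of true rank $r\le k$ is placed beyond position $k$. The expected loss is at most $\sum_{r\le k}p_rv_r$.

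For $r\le k/2$, Lemma 6 gives $p_r\le880\sqrt{\bar X_k}/k$. For $r>k/2$, we have $v_r\le V_k/r\le2V_k/k$, while $\sum_{r\le k}p_r=\mathbf E[Y_k]\le124\sqrt{\bar X_k}$. The loss is therefore at most $1128\,V_k\sqrt{\bar X_k}/k$.

Without a prediction, draw a uniform permutation $\varphi$ and give the $s$-th arrival the name $\varphi(s)$. The resulting naming of the candidates is independent of their arrival order. The first claim therefore applies conditionally on the naming. ∎

This also applies to the weighted secretary problem [5], in which position $k$ has weight $w_k$, with $w_1\ge\dots\ge w_n\ge w_{n+1}=0$, and the objective is $\sum_iw_{\sigma(i)}v_{\pi(i)}$. The optimum is $\sum_k(w_k-w_{k+1})V_k$. Summing Theorem 10 over $k$ bounds the expected loss by $O\big(\sum_k(w_k-w_{k+1})V_k/\sqrt k\big)$. The algorithm needs neither the weights nor the values.

## 5 Limitations and Future Work

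Our bounds are tight only up to constants. We have not optimized the constants or evaluated the algorithm experimentally. The model also assumes that comparisons between interviewed candidates are correct, so it addresses bias in the prediction but not bias in the interviews.

Our fairness guarantee concerns approximate positions. Unlike the guarantee of [7] for selection, it does not promise the best candidate the first position with constant probability. Summing the tail bound shows that every candidate has expected displacement $O(\max_k\sqrt{X_k}\cdot\log n)$, and we do not know whether the logarithm can be made additive. Other natural directions are to control the maximum displacement on every sample path and to compete with the best of several predicted rankings.

## A Missing analysis for the lower bounds

*Proof of Theorem 8.* We construct distributions over instances and bound the expected cost of any algorithm on them. Some instance in the support then attains the bound. By (1), $\mathrm{cost}\ge\frac12\sum_i|\sigma(i)-\pi(i)|$.

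**Blocks.** Partition $[n]$ into consecutive blocks from left to right. If the blocks chosen so far cover $[a]$, the next block is $\{a+1,\dots,a+b\}$ with $b=z_{a+1}+1$. It fits inside $[n]$ because $z_{a+1}\le n-a-1$. For $1\le j\le b$, the definition of a profile gives
$$b-j\le z_{a+j}\le2(b-1).\tag{7}$$
Any permutation $\pi$ that maps each block to itself has $X_{a+j}\le b-j\le z_{a+j}$, so it is an allowed instance.

**Random order.** Give each candidate an independent uniform number $U_i\in[0,1]$. Rank the candidates within each block by increasing $U_i$. We may reveal $U_i$ when $i$ arrives, since this only helps the algorithm.

Condition on the arrival order, and consider a candidate $i$ that is followed by $M\ge1$ members of its block. Given everything seen when $i$ is placed, $\pi(i)$ is a known integer plus a variable $T\sim\mathrm{Bin}(M,U_i)$.

Suppose that $U_i\in[1/4,3/4]$, which has probability $1/2$. Let $T'$ be an independent copy of $T$, and put
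$$\nu=\mathbf E[(T-T')^2]=2MU_i(1-U_i)\ge3M/8.$$
The difference $T-T'$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Hence $\mathbf E[(T-T')^4]\le\nu+3\nu^2\le6\nu^2$. By Hölder's inequality,
$$\mathbf E|T-T'|\ge\frac{\nu^{3/2}}{(6\nu^2)^{1/2}}\ge\frac{\sqrt M}4.$$
The triangle inequality gives $\mathbf E|T-t|\ge\sqrt M/8$ for every $t$. So whichever position the algorithm chooses, $\mathbf E|\sigma(i)-\pi(i)|\ge\sqrt M/16$.

A block of length $b$ therefore has expected total displacement at least
$$\frac1{16}\sum_{M=0}^{b-1}\sqrt M\ge\frac{b\sqrt{b-1}}{32}\ge\frac1{32\sqrt2}\sum_{j=1}^b\sqrt{z_{a+j}},$$
where the last step uses (7). Summing over the blocks and dividing by two proves (a), since $64\sqrt2<91$.

**Fixed order.** Let the candidates arrive in the order $1,2,\dots,n$. Split each block into its first $\lfloor b/2\rfloor$ members and its last $\lceil b/2\rceil$ members, and keep the predicted order within each part. An independent fair coin for each block decides which part is entirely better than the other.

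When a member of the first part is placed, the comparisons seen so far reveal nothing about its block's coin. Its true rank takes two equally likely values that differ by $\lceil b/2\rceil$. The expected total displacement in the block is therefore at least
$$\frac{\lfloor b/2\rfloor\lceil b/2\rceil}2\ge\frac{b(b-1)}8\ge\frac1{16}\sum_{j=1}^bz_{a+j},$$
again by (7). Summing over the blocks and dividing by two proves (b). ∎
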